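\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand\R{{\mathbb{R}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\one{{\mathbf 1}}
\newcommand\eps{\varepsilon}
\newcommand\CC{{\mathcal C}}
\newcommand\CF{{\mathcal F}}
\newcommand\CK{{\mathcal K}}
\newcommand\CL{{\mathcal L}}
\newcommand\CP{{\mathcal P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Matrix concentration is monotone in the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be an $n\times p$ random matrix with iid columns. Say that $X$ concentrates in $l_q$ if $\|X^Tv\|_q^q$ is close to its mean, in relative terms, for all vectors $v$ at once. The case $q=2$ is spectral concentration of the sample covariance matrix. The cases $q=1$ and $q=0$ arise in dictionary learning, and have required arguments of their own.

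We prove that concentration in $l_r$ implies concentration in $l_q$ for all $0\le q<r<\infty$, with the same number of samples. The columns may have any distribution with a finite $r$th moment, and the bound depends only on $q$ and $r$. In particular, if relative errors are capped at one, the expected $l_1$ error is at most an absolute constant times the expected spectral error. Such a linear comparison holds for every $0<q<4/3$ and fails for $4/3<q<2$, where we find the best exponent up to the endpoint.

For $q=0$ we determine the sample complexity for every distribution. At fixed accuracy, it is within a constant factor of the number of columns needed to span the space.
\end{abstract}

\maketitle

\section{Introduction}

Let $x$ be a random vector in $\R^n$, and let $X$ be the $n\times p$ matrix whose columns $X_1,\dots,X_p$ are independent copies of $x$. Passing to a subspace if necessary, we always assume that no proper linear subspace contains $x$ almost surely. If $x$ has a finite $q$th moment, set
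\begin{equation}\label{defD}
\Delta_q:=\sup_{v\ne0}\left|\frac{\|X^Tv\|_q^q}{\E\|X^Tv\|_q^q}-1\right|,
\qquad D_q:=\E\min\{\Delta_q,1\}.
\end{equation}
For $q=0$, we read $\|f\|_q^q$ as the number of non-zero coordinates of $f$. We have $\P(\Delta_q\ge c)\le D_q/c$ for $0<c\le1$. Along a sequence of models, $D_q\to0$ exactly when $\Delta_q\to0$ in probability.

The case $q=2$ is special. With $\Sigma:=\E xx^T$, the quantity $\Delta_2$ is the spectral norm of $p^{-1}\Sigma^{-1/2}XX^T\Sigma^{-1/2}-I$, so it can be estimated with traces, resolvents and the other tools of random matrix theory. These tools do not apply directly to other exponents. This paper is about the following question.

\medskip
\centerline{\it Does concentration for one exponent force concentration for the smaller ones?}
\medskip

The question comes from dictionary learning, where one observes $Y=AX$, with $A$ invertible and $X$ sparse, and wants to find both factors. In the work of Spielman, Wang and Wright \cite{SWW}, uniqueness rests on counting the non-zero coordinates of $X^Tv$, and the algorithm rests on the behaviour of $\|X^Tv\|_1$. Luh and Vu \cite{LV} isolated the problem of bounding $\Delta_1$. They pointed out that the many known concentration inequalities for the spectral norm had no $l_1$ counterpart, and they developed a chaining argument which gives $l_1$ concentration for $p\ge Cn\log^4n$ when the entries are iid sparse subgaussian variables. Adamczak \cite{Ad} and B{\l}asiok and Nelson \cite{BN} reduced this to $Cn\log n$, and obtained recovery with a modified algorithm.

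The same quantities have a long history in Banach space theory and in sampling discretization \cite{BLM,T90,T95,CP,DKT}. The usual hypothesis there is that, almost surely,
\begin{equation}\label{nik}
x^T\Sigma^{-1}x\le K .
\end{equation}
Necessarily $K\ge n$. Under \eqref{nik}, Rudelson's inequality \cite{Ru} gives $D_2\le C\sqrt{K\log(2n)/p}$. Dai and Kosov \cite{DK} recently showed that for $K=O(n)$ the same order $n\log n$ of independent samples suffices for $0<q<2$, which settled a question of Talagrand. Theirs is the result closest to ours. If one may select and reweight the points, $O(n)$ of them are enough \cite{RR,DK2}, but in dictionary learning the samples are given.

The order $n\log n$ is right for the worst distribution satisfying \eqref{nik} with $K=O(n)$. For a particular distribution it can be too large, and \eqref{nik} may fail altogether. Sharper bounds have been proved one model at a time; see \cite{ALPT} for log-concave vectors. Our main result is a comparison which holds for each distribution separately.

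\begin{theorem}\label{thm:main}
For any $0\le q<r<\infty$ there are constants $C,\alpha>0$, depending only on $q$ and $r$, such that the following holds. For all $n$ and $p$, and every $x$ with a finite $r$th moment,
$$D_q\le C D_r^{\alpha}.$$
\end{theorem}

Thus any theorem which gives $\Delta_2\to0$ in probability, for any model with iid columns, also gives $\Delta_q\to0$ for every fixed $q\in[0,2)$. There is no inequality in the other direction. For instance, standard Gaussian columns with $n\ll p\ll n^2$ have $D_2\to0$ and $D_4\to1$.

For $r=2$ we can say how the errors compare. The answer changes at $q=4/3$.

\begin{theorem}\label{thm:spectral}
Let $x$ have a finite second moment, and let $n,p$ be arbitrary.
\begin{enumerate}[(a)]
\item If $0<q<4/3$, then $D_q\le C_qD_2$. In particular, $D_1\le CD_2$ for an absolute constant $C$.
\item If $4/3\le q<2$ and $0<\alpha<2/q-1/2$, then $D_q\le C_{q,\alpha}D_2^{\alpha}$.
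\item If $0<q<2$ and \eqref{nik} holds, then $D_q\le C_q\big(D_2+\sqrt{K/p}\big)$.
\end{enumerate}
Conversely, if $0<q<2$ and $\alpha>\min\{1,2/q-1/2\}$, there is no constant $C$ such that $D_q\le CD_2^\alpha$ for all $n,p$ and $x$.
\end{theorem}

Part (c) and Rudelson's inequality give another proof of the sample bound $n\log n$ of \cite{DK}, for fixed $q$ and fixed success probability. Part (c) also shows that the logarithm can be dropped whenever it can be dropped for $q=2$.

By Theorem \ref{thm:main}, $l_0$ concentration is the weakest member of the family. It certainly requires $X$ to have rank $n$. Our next result says that this is the only obstruction.

\begin{theorem}\label{thm:zero}
Let $m$ be the least integer such that $m$ independent copies of $x$ span $\R^n$ with probability at least $1/2$. No moment assumption is made. Then $D_0>1/2$ for $p<m$, while for every $p$,
$$D_0\le C\sqrt{m/p},$$
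where $C$ is an absolute constant.
\end{theorem}

This is related to Karger's work on sampling in matroids \cite{Ka}, and to results which bound the weight distribution of a binary code through its performance against random erasures \cite{HSS}.

We give two applications to the setting of \cite{SWW,LV}. Both allow arbitrary dependence among the positions of the non-zero entries in a column.

\begin{corollary}\label{cor:sparse}
Let $x=(\chi_i\xi_i)_{i\le n}$, where $\chi\in\{0,1\}^n$ has any distribution with $\P(\chi_i=1)\ge\theta>0$ for all $i$. Suppose that the $\xi_i$ are independent of each other and of $\chi$, with mean $0$, variance $1$ and subgaussian norm at most $\kappa$. Let $k$ be the expected maximum of $\sum_i\chi_i$ over the $p$ columns. Then
$$D_1\le C_\kappa\sqrt{\frac{k+\log 2n}{p\theta}}.$$
\end{corollary}

If every column uses $O(n\theta)$ coordinates, then $O(n+\theta^{-1}\log n)$ samples give any fixed accuracy with probability $0.99$. This is linear in $n$ once $n\theta\ge\log n$.

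\begin{corollary}\label{cor:unique}
Let $0<\gamma\le1$. Suppose that $\P(v^Tx\ne0)\ge(1+\gamma)\max_i\P(x_i\ne0)$ for every $v$ with at least two non-zero coordinates. Let $m$ be as in Theorem \ref{thm:zero}, and let $A$ be invertible. With probability at least $1-C\gamma^{-1}\sqrt{m/p}$ the following holds. If $AX=\tilde A\tilde X$, where $\tilde A$ is $n\times n$ and no row of $\tilde X$ has more non-zero entries than the densest row of $X$, then $(\tilde A,\tilde X)$ equals $(A,X)$ up to permutation and scaling.
\end{corollary}

For $p<m$, with probability more than $1/2$ the product $AX$ does not determine $A$ even when $X$ is known. Corollary \ref{cor:unique} concerns uniqueness only and makes no claim about running time.

Section \ref{ideas} explains the method and lists the standard facts we use. Section \ref{mainproof} proves Theorem \ref{thm:main} for $q>0$, and Section \ref{spectral} proves Theorem \ref{thm:spectral}. The exponent $q=0$ is treated in Section \ref{zero}, and the two corollaries in Section \ref{applications}.

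\section{Main ideas and tools}\label{ideas}

\subsection{The problem for a fixed subspace}

Let $\eps_1,\eps_2,\dots$ be independent random signs. For a subspace $V\subset\R^N$ and $q>0$, define
$$\delta_q(V):=\E\sup_{f\in V\setminus\{0\}}\frac{\big|\sum_j\eps_j|f_j|^q\big|}{\|f\|_q^q},$$
with $\delta_q(\{0\}):=0$. This number lies in $[0,1]$. It measures how evenly a random halving of the coordinates divides the $l_q$ mass of the vectors in $V$. Symmetrization will reduce our task to bounding $\delta_q(V)$ in terms of $\delta_r(V)$.

The contraction principle does not do this directly. The function $|t|^q$ is not a Lipschitz function of $|t|^r$, and the two ratios have different denominators. The coordinates which carry the $l_q$ mass of a vector may carry almost none of its $l_r$ mass.

\subsection{The new steps}

As in \cite{LV}, we use a nested sequence of nets. The difference is that we obtain the nets from the hypothesis itself, with no information about the dimension or structure of $V$.

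Suppose that $\delta=\delta_r(V)$ is small, and consider the unit vectors of $V$ whose $l_r$ mass sits mostly on $w$ coordinates. If there were many more than $\exp(\delta^2w)$ well separated vectors of this kind, the random signs would correlate with one of them. Talagrand's minoration makes this precise for the absolute values of the vectors. A second application, to midpoints, recovers their signs.

Next we use linearity. If two vectors of $V$ have nearly the same large coordinates, their difference lies in $V$, and in this difference the smaller coordinates become visible to the $l_r$ norm. Repeating the argument moves us down through the scales, at a cost which is a geometric series.

Finally, we write $|t|^q$ as an average of dilates of $\min\{|t|^r,1\}$. Averaging over scales is a classical device, and it also appears in recent work on discretization \cite{Sim}. For $r=2$ there is an extra step: within one cell of a net, the process is controlled by a quadratic part and a linear part. The linear part is the source of the exponent $4/3$.

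\subsection{Facts about random signs}

For a bounded set $T\subset\R^N$, write $Z_T:=\sup_{t\in T}|\sum_j\eps_jt_j|$ and $\sigma_T:=\sup_{t\in T}\|t\|_2$. The constants in this subsection are absolute. The first four facts are in \cite[Chapter 4]{LT}, and the fifth is Dudley's bound \cite[Section 8.3]{Ve}.

\begin{enumerate}[(F1)]
\item \emph{Khintchine's inequality.} For vectors $y_j$ in a Euclidean space, $\sum_j\|y_j\|_2^2\le3(\E\|\sum_j\eps_jy_j\|_2)^2$.
\item \emph{Concentration.} For real $\lambda$, $\E\exp(\lambda(Z_T-\E Z_T))\le\exp(C\lambda^2\sigma_T^2)$. Hence, if $T=T_1\cup\dots\cup T_M$, then
$\E Z_T\le\max_i\E Z_{T_i}+C\sigma_T\sqrt{\log M}$.
For finite $T$ this gives $\E Z_T\le C\sigma_T\sqrt{\log(2|T|)}$.
\item \emph{Contraction.} If $\theta_j:\R\to\R$ are $1$-Lipschitz and $\theta_j(0)=0$, then $\E\sup_{t\in T}|\sum_j\eps_j\theta_j(t_j)|\le2\E Z_T$.
\item \emph{Talagrand's minoration} \cite[Theorem 4.15]{LT}. For any $s>0$, one can partition $T$ into at most $\exp(C(\E Z_T)^2/s^2)$ cells so that the difference of two points in the same cell can be written as $y+z$, with $\|y\|_1\le C\E Z_T$ and $\|z\|_2\le s$.
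\item If $T$ consists of the indicators of a family of subsets of an $M$-element set, of VC dimension at most $d$ with $d\ge1$, then $\E Z_T\le C\sqrt{dM}$.
\end{enumerate}

By Jensen's inequality, restricting the sum to a fixed set of coordinates does not increase $\E Z_T$. We also need the usual peeling argument.

\begin{lemma}\label{peel}
Let $(t^f)$ be a family of vectors in $\R^N$, with weights $\Phi(f)\ge\|t^f\|_2^2$. Let $w_0>0$ and $B\ge w_0^{-1/2}$. Suppose that $Z(w):=\sup_{\Phi(f)\le w}|\sum_j\eps_jt^f_j|$ satisfies $\E Z(w)\le Bw$ for all $w\ge w_0$. Then
$$\E\sup_f\frac{|\sum_j\eps_jt^f_j|}{\Phi(f)+w_0}\le CB.$$
\end{lemma}

\begin{proof}
With $w_i=2^iw_0$, the supremum is at most $2\sup_{i\ge0}Z(w_i)/w_i$. By (F2), $\E(Z(w)-\E Z(w))_+\le C\sqrt w$. So the expectation is at most $2B+C\sum_iw_i^{-1/2}\le CB$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} for $q>0$}\label{mainproof}

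Fix $0<q<r$ and a non-zero subspace $V\subset\R^N$, and put $\delta:=\delta_r(V)$. By (F1), $\delta>0$. We use two auxiliary exponents,
$$a:=q/2\qquad\text{and}\qquad b\in(q,r].$$
In this section and the next, $C$ and $c$ denote positive constants which depend only on $q,r,b$. The diameter of a set is the supremum of $\|f-f'\|_r$ over its pairs of points, also when $r<1$. Absolute values and powers of vectors are taken coordinatewise.

\subsection{One splitting step}

\begin{lemma}\label{split}
There is $\eta\in(0,1)$, depending only on $r$, such that if $\delta\le\eta$, then for every $t>0$ the set
$$\CK:=\Big\{f\in V:\ \|f\|_r\le1,\ \sum_j\min\{|f_j|^r,t\}\le\eta\Big\}$$
can be partitioned into at most $\exp(C\delta^2/t)$ cells of diameter at most $1/2$.
\end{lemma}

\begin{proof}
Until $\eta$ is fixed at the end, the constants depend only on $r$ and not on $\eta$.

Let $\CL\subset V$ be any set of vectors with $\|f\|_r^r\le2$ and $\sum_j\min\{|f_j|^r,t\}\le2\eta$. We claim that $\CL$ has a partition into at most $\exp(C\delta^2/(\eta t))$ cells, in each of which
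\begin{equation}\label{moduli}
\big\|\,|f|-|f'|\,\big\|_r^r\le C\eta^{\min\{1,r\}}.
\end{equation}
Apply (F4) to $T=\{|f|^r:f\in\CL\}$ with $s=\sqrt{\eta t}$. Since $\E Z_T\le2\delta$, the number of cells is as claimed. If $f,f'$ lie in one cell, then $|f|^r-|f'|^r=y+z$ with $\|y\|_1\le C\delta$ and $\|z\|_2\le\sqrt{\eta t}$.

Let $U$ be the set of $j$ with $\max\{|f_j|^r,|f_j'|^r\}>t$. Then $|U|\le4\eta/t$, and the sum of $|f_j|^r+|f_j'|^r$ outside $U$ is at most $4\eta$. Therefore
$$\big\|\,|f|^r-|f'|^r\big\|_1\le C\delta+\sqrt{|U|}\sqrt{\eta t}+4\eta\le C\eta .$$
For $r\ge1$ this gives \eqref{moduli}, because $|u-u'|^r\le|u^r-u'^r|$ for $u,u'\ge0$. For $r<1$, use $|u-u'|\le r^{-1}\max\{u,u'\}^{1-r}|u^r-u'^r|$ and H\"older's inequality. The claim follows.

Apply the claim to $\CK$. In each cell fix a point $g$, and apply the claim again to the midpoints $(f+g)/2$, with $f$ ranging over that cell. This is allowed because $|(f+g)/2|^r\le|f|^r+|g|^r$. We obtain a partition of $\CK$ into at most $\exp(C\delta^2/(\eta t))$ smaller cells.

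For real $u$ and $v\ge0$, we have
$$0\le|u+v|-(u+v)\le2\big||u|-v\big|.$$
Changing all signs in coordinate $j$ if $g_j<0$, we deduce that
$$|f_j-f_j'|\le\big||f_j+g_j|-|f_j'+g_j|\big|+2\big||f_j|-|g_j|\big|+2\big||f_j'|-|g_j|\big| .$$
If $f,f'$ lie in the same smaller cell, then \eqref{moduli} controls all three terms. Thus $\|f-f'\|_r^r\le C\eta^{\min\{1,r\}}$. Choose $\eta$ so that this is at most $2^{-r}$.
\end{proof}

All the bounds on $\delta_q(V)$ that we will prove are trivial when $\delta>\eta$, since $\delta_q(V)\le1$. In proving them we therefore assume $\delta\le\eta$.

\subsection{Nested partitions}

Define
$$\psi(u):=\min\{|u|^r,1\},\qquad\phi(u):=\min\{|u|^a,|u|^b\},\qquad
\CF(w):=\Big\{f\in V:\sum_j\phi(f_j)\le w\Big\}.$$
On $(0,\infty)$, the function $\phi(u)$ increases and $\phi(u)/u^r$ does not increase. Hence
\begin{equation}\label{psiphi}
\psi(u/t)\le\phi(u)/\phi(t)\qquad\text{for all }t>0.
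\end{equation}
In particular, $\psi^2\le\psi\le\phi$.

\begin{lemma}\label{nested}
Assume $\delta\le\eta$. For every $w>0$ there are partitions $\CP_0,\CP_1,\dots$ of $\CF(w)$, each refining the previous one, such that
$$\log|\CP_k|\le C\delta^2w\,2^{kb},$$
and the cells of $\CP_k$ have diameter at most $d_k\le Cw^{1/r}2^{-k(1-b/r)}$.
\end{lemma}

\begin{proof}
Let $R^r=2^{r+1}/\eta$. For every integer $k$, positive or not, put
$$w_k:=w/\phi(2^{-k}),\qquad d_k:=R\,2^{-k}w_k^{1/r}.$$
Then $w_{k+1}\ge2^aw_k$ and $d_{k+1}\ge d_k/2$. The set $\CF(w)$ is bounded, and $d_k\to\infty$ as $k\to-\infty$ because $a<r$. So we can start from the trivial partition at a sufficiently negative index.

Suppose that a cell has diameter at most $d_k$, and fix a point $g$ in it. For $f$ in the cell, let $h=(f-g)/d_k$. Then $h\in V$ and $\|h\|_r\le1$. By \eqref{psiphi},
$$\sum_j\psi\big(2^k(f_j-g_j)\big)\le2^r\sum_j\big(\psi(2^kf_j)+\psi(2^kg_j)\big)\le2^{r+1}w_k .$$
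With $t:=(2^{-k}/d_k)^r=1/(R^rw_k)$, this reads $\sum_j\min\{|h_j|^r,t\}\le\eta$. By Lemma \ref{split}, the cell splits into at most $\exp(C\delta^2w_k)$ cells of diameter at most $d_k/2\le d_{k+1}$.

It follows that $\log|\CP_k|\le C\delta^2\sum_{l<k}w_l\le C\delta^2w_k$. For $k\ge0$ we have $w_k=w2^{kb}$, which gives the stated bounds.
\end{proof}

Choose a representative in each cell, and let $\pi_kf$ be the representative of the cell of $\CP_k$ containing $f$.

\subsection{From one scale to all scales}

Put
$$Z(w):=\sup_{f\in\CF(w)}\Big|\sum_j\eps_j\psi(f_j)\Big| .$$

\begin{lemma}\label{scales}
Suppose that $B\ge\delta$ and $\E Z(w)\le Bw$ for all $w\ge\delta^{-2}$. Then $\delta_q(V)\le CB$.
\end{lemma}

\begin{proof}
By Lemma \ref{peel}, the random variable
$$M:=\sup_{f\in V}\frac{|\sum_j\eps_j\psi(f_j)|}{\sum_j\phi(f_j)+\delta^{-2}}$$
has $\E M\le CB$. By (F3), the variable $W(t):=\sup_{f\in V,\,\|f\|_r=1}|\sum_j\eps_j\psi(f_j/t)|$ has $\E W(t)\le2\delta t^{-r}$. Since $a<q<b\le r$, there are finite positive constants $c_1,c_2$ with
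$$\int_0^\infty\psi(u/t)\,t^{q-1}dt=c_1|u|^q,\qquad\int_0^\infty\phi(u/t)\,t^{q-1}dt=c_2|u|^q .$$

Let $f\in V$ with $\|f\|_r=1$, and let $t_0=\delta^{2/r}$. We use $M$ for $t\le t_0$ and $W(t)$ for $t>t_0$. As $\delta^{-2}t_0^q=t_0^{q-r}$, we get
\begin{equation}\label{integrated}
c_1\Big|\sum_j\eps_j|f_j|^q\Big|\le M\big(c_2\|f\|_q^q+q^{-1}t_0^{q-r}\big)+\int_{t_0}^\infty W(t)\,t^{q-1}dt .
\end{equation}
The last integral does not depend on $f$, and its expectation is at most $C\delta t_0^{q-r}$.

By (F1), $\sum_j|f_j|^{2r}\le3\delta^2$. So the coordinates with $|f_j|^r\le6\delta^2$ carry at least half of $\sum_j|f_j|^r=1$. Consequently
$$\|f\|_q^q\ge\tfrac12(6\delta^2)^{(q-r)/r}=c\,t_0^{q-r}.$$
Divide \eqref{integrated} by $\|f\|_q^q$, take the supremum over $f$, and take expectations.
\end{proof}

\begin{proposition}\label{detmain}
There is $\alpha=\alpha(q,r)\in(0,1)$ such that $\delta_q(V)\le C\delta_r(V)^\alpha$ for every $N$ and every subspace $V\subset\R^N$.
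\end{proposition}

\begin{proof}
Take $b=(q+r)/2$ and $\beta=(r-b)/\max\{1,r\}$. Let $w\ge\delta^{-2}$ and $k\ge0$. For $f\in\CF(w)$, we have
\begin{equation}\label{approx}
\sum_j|\psi(f_j)-\psi((\pi_kf)_j)|\le Cw2^{-k\beta}.
\end{equation}
For $r\le1$, this follows from Lemma \ref{nested} and $|\psi(u)-\psi(u')|\le|u-u'|^r$. For $r>1$, we have $|\psi(u)-\psi(u')|\le r(\psi(u)+\psi(u'))^{1-1/r}|u-u'|$. H\"older's inequality then bounds the sum by $r(2w)^{1-1/r}d_k$, which gives \eqref{approx}.

The vectors $\psi(\pi_kf)$ have Euclidean norm at most $\sqrt w$, and there are at most $|\CP_k|$ of them. By (F2), Lemma \ref{nested} and $\delta^2w\ge1$,
$$\E Z(w)\le Cw\big(\delta2^{kb/2}+2^{-k\beta}\big).$$
Let $k$ be the least non-negative integer with $2^{-k(\beta+b/2)}\le\delta$. Then $\E Z(w)\le C\delta^\alpha w$ with $\alpha=2\beta/(2\beta+b)$. Now apply Lemma \ref{scales}.
\end{proof}

\subsection{Back to random matrices}\label{transfer}

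Write $z_q(v):=\|X^Tv\|_q^q/\E\|X^Tv\|_q^q$. We first consider a single vector $v$.

\begin{lemma}\label{single}
For $0\le q\le r$ and $v\ne0$, we have $\E|z_q(v)-1|\le2D_r$. If $n\ge2$, then $D_r\ge c_rp^{-1/2}$.
\end{lemma}

\begin{proof}
Since $z_r(v)$ is non-negative with mean one, $\E|z_r(v)-1|=2\E(1-z_r(v))_+\le2D_r$.

For $q<r$ we use a standard convex order argument. Let $\zeta=|v^Tx|$, $U=\zeta^q/\E\zeta^q$ and $W=\zeta^r/\E\zeta^r$, with $0^0=0$. As functions of $\zeta>0$, these cross once, at a common value $u_0$. Thus either $W\le U\le u_0$ or $W\ge U\ge u_0$. For a convex Lipschitz function $F$ with right derivative $F'$,
$$F(W)-F(U)\ge F'(U)(W-U)\ge F'(u_0)(W-U).$$
So $\E F(W)\ge\E F(U)$. Replacing the $p$ independent summands one at a time gives $\E|z_q(v)-1|\le\E|z_r(v)-1|$.

Now let $n\ge2$. By continuity, there are marginals $g=v^Tx$ and $g'=v'^Tx$ of unit $L_r$ norm such that $g+g'$ and $g-g'$ have the same $L_r$ norm. Normalize these last two as well. At every point of the probability space, one of the four normalized marginals has absolute value outside $[0.9,1.1]$. Indeed, if $|g|$ and $|g'|$ are both in this interval, then one of $|g\pm g'|$ is at least $1.8$ and the other is at most $0.2$. Hence one of the four, call it $h$, has $\E\big||h|^r-1\big|\ge c_r$.

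For iid centered variables $Y_j$, symmetrization, (F1) and the Cauchy--Schwarz inequality give $\E|\sum_{j\le p}Y_j|\ge c\sqrt p\,\E|Y_1|$. Apply this to copies of $|h|^r-1$ and use the first part.
\end{proof}

If $n=1$, there is only one direction, and the lemma gives $D_q\le2D_r$ for all $0\le q\le r$. This implies all our comparison inequalities in that case. From now on, let $n\ge2$.

Let $X'$ be an independent copy of $X$, with corresponding ratios $z_q'(v)$. Let $V\subset\R^{2p}$ be the row space of $[X\ X']$.

\begin{lemma}\label{transferlemma}
For $0<q<r$, we have $D_q\le6\,\E\delta_q(V)+6D_r$ and $\E\delta_r(V)\le C_rD_r$.
\end{lemma}

\begin{proof}
For $y\in\R^{2p}$, define the random seminorm
$$[y]_q:=\sup_{f\in V\setminus\{0\}}\frac{|\sum_jy_j|f_j|^q|}{\|f\|_q^q},$$
taken to be zero if $V=\{0\}$. Call a sign vector balanced if its sum is zero. The columns are exchangeable, so $\E[\sigma]_q$ has the same value for every balanced $\sigma$. Let $\Gamma_q:=[(1,\dots,1,-1,\dots,-1)]_q$, with $p$ entries of each sign.

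The function $d(u,u')=|u-u'|/(u+u')$, with $d(0,0)=0$, is a metric on $[0,\infty)$, since it equals $\tanh(|\log u-\log u'|/2)$. We have
$$\Gamma_q=\sup_{v\neq 0}d(z_q(v),z_q'(v)),\qquad d(u,1)\le\min\{|u-1|,1\}\le3d(u,1).$$
The triangle inequality gives
\begin{equation}\label{gamma}
\E\Gamma_r\le2D_r .
\end{equation}
It also gives $d(z_q(v),1)\le\Gamma_q+|z_q'(v)-1|$. Average this over $X'$, use Lemma \ref{single}, and then take the supremum over $v$. We obtain $D_q\le3\E\Gamma_q+6D_r$.

Exchanging $X_j$ and $X_j'$ independently at random does not change the distribution. So, with $\eps$ uniform on $\{\pm1\}^p$,
\begin{equation}\label{swap}
\E\Gamma_q=\E[(\eps,-\eps)]_q\le\E[(\eps,0)]_q+\E[(0,\eps)]_q\le2\E\delta_q(V).
\end{equation}
This proves the first inequality.

For the second, let $\eps$ be uniform on $\{\pm1\}^{2p}$, with sum $2k$. Flip a uniformly chosen set of $|k|$ of the majority signs, obtaining a balanced vector $\sigma$. A direct computation gives
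$$\eps=\frac{p+|k|}{p}\,\E(\sigma\mid\eps)+\frac kp\,\one .$$
Since $[\one]_r\le1$, we get $\E\delta_r(V)\le2\E\Gamma_r+\E|k|/p\le4D_r+p^{-1/2}$. Lemma \ref{single} absorbs the last term.
\end{proof}

By Lemma \ref{transferlemma}, Proposition \ref{detmain} and Jensen's inequality,
$$D_q\le C\big(\E\delta_r(V)\big)^\alpha+6D_r\le CD_r^\alpha .$$
This proves Theorem \ref{thm:main} for $q>0$. The case $q=0$ is completed in Section \ref{zeromono}.

\section{The spectral case and Theorem \ref{thm:spectral}}\label{spectral}

We keep the notation of Section \ref{mainproof}, now with $r=2$. The estimate \eqref{approx} ignored the random signs inside each cell. Here we make use of them.

\subsection{Leverage scores}

Let $V\subset\R^N$ be a fixed non-zero subspace, and let $u_j$ be the orthogonal projection of the $j$th coordinate vector onto $V$. Then $f_j=\langle f,u_j\rangle$ for $f\in V$, and
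$$\delta=\E\Big\|\sum_j\eps_ju_ju_j^T\Big\| .$$
Put $\tau_j:=\|u_j\|_2^2$ and $\tau:=\max_j\tau_j$. Jensen's inequality gives $\tau\le\delta$. Applying the operator to $f\in V$ and using (F1), we also get
\begin{equation}\label{leverage}
\sum_j\tau_jf_j^2\le3\Big(\E\Big\|\sum_j\eps_jf_ju_j\Big\|_2\Big)^2\le3\delta^2\|f\|_2^2 .
\end{equation}
So the coordinates with $\tau_j\gg\delta^2$ carry little of the Euclidean norm of any vector in $V$.

\subsection{Bounding the process inside a cell}

\begin{proposition}\label{detspectral}
Let $0<q<b\le2$. Let $L$ be the least non-negative integer with $\tau\le\delta^22^{Lb/2}$, and put $\Theta:=\sum_{k=0}^L2^{k(3b/4-1)}$. Then $\delta_q(V)\le C\Theta\delta$.
\end{proposition}

\begin{proof}
As before, assume $\delta\le\eta$. By Lemma \ref{scales}, it suffices to show that $\E Z(w)\le C\Theta\delta w$ for $w\ge\delta^{-2}$. By (F2), taking the maximum over the cells of $\CP_0$ costs $C\sqrt{w\log|\CP_0|}\le C\delta w$. So we may restrict the supremum to one cell $\CC\in\CP_0$. Its representative $g$ satisfies $\E|\sum_j\eps_j\psi(g_j)|\le\sqrt w\le\delta w$.

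Let $I=\{j:|g_j|\le1\}$. Put $s_j=g_j$ for $j\in I$ and $s_j=1$ otherwise. Then $|s_j|\le1$ and $\sum_js_j^2=\sum_j\psi(g_j)\le w$. For $f\in\CC$, write $h=f-g$ and
$$y_j:=2s_jh_j+\one_{\{j\in I\}}h_j^2 .$$
The difference $\psi(f_j)-\psi(g_j)$ equals $\min\{g_j^2+y_j,1\}-g_j^2$ if $j\in I$, and $\psi(g_j+y_j/2)-\psi(g_j)$ otherwise. In both cases it is a $1$-Lipschitz function of $y_j$ which vanishes at zero. By (F3),
\begin{equation}\label{linquad}
\E\sup_{f\in\CC}\Big|\sum_j\eps_j(\psi(f_j)-\psi(g_j))\Big|
\le4\,\E\sup_{f\in\CC}\Big|\sum_j\eps_js_jh_j\Big|+2\,\E\sup_{f\in\CC}\Big|\sum_{j\in I}\eps_jh_j^2\Big| .
\end{equation}
Since $h\in V$ and $\|h\|_2\le d_0$, the quadratic term is at most $2\delta d_0^2\le C\delta w$.

For the linear term, we sort the coordinates by leverage. Let
$$J_0:=\{j:\tau_j\le\delta^2\},\qquad J_k:=\{j:\delta^22^{(k-1)b/2}<\tau_j\le\delta^22^{kb/2}\}\quad(1\le k\le L),$$
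and let $H_k:=J_k\cup\dots\cup J_L$. On $J_k$ we stop the chain at level $k$. As $g=\pi_0f$, this gives the identity
\begin{equation}\label{chain}
f-g=\sum_{k=0}^L(f-\pi_kf)\one_{J_k}+\sum_{k=1}^L(\pi_kf-\pi_{k-1}f)\one_{H_k}.
\end{equation}

Consider the first sum. The vector $f-\pi_kf$ lies in $V$ and has norm at most $d_k$. Hence
\begin{align*}
\E\sup_{f\in\CC}\Big|\sum_{j\in J_k}\eps_js_j(f-\pi_kf)_j\Big|
&\le d_k\,\E\Big\|\sum_{j\in J_k}\eps_js_ju_j\Big\|_2
\le d_k\Big(\sum_{j\in J_k}s_j^2\tau_j\Big)^{1/2}\\
&\le d_k\,\delta2^{kb/4}\sqrt w\le C\delta w\,2^{k(3b/4-1)} .
\end{align*}

In the second sum, the vector $\pi_kf-\pi_{k-1}f$ takes at most $|\CP_k|$ values. Each lies in $V$ and has norm at most $d_{k-1}$. By \eqref{leverage}, its restriction to $H_k$ has norm at most $C2^{-kb/4}d_{k-1}$. By (F2) and $|s_j|\le1$,
\begin{align*}
\E\sup_{f\in\CC}\Big|\sum_{j\in H_k}\eps_js_j(\pi_kf-\pi_{k-1}f)_j\Big|
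&\le C2^{-kb/4}d_{k-1}\cdot\delta\sqrt w\,2^{kb/2}\\
&\le C\delta w\,2^{k(3b/4-1)} .
\end{align*}
Summing over $k$ bounds the linear term in \eqref{linquad} by $C\Theta\delta w$, as required.
\end{proof}

\subsection{Proof of the upper bounds}

If $q<4/3$, choose $b\in(q,4/3)$. Then $\Theta\le C$, so
\begin{equation}\label{lineardet}
\delta_q(V)\le C\delta_2(V).
\end{equation}
If instead $b>4/3$, the last term dominates $\Theta$. Since $2^{Lb/2}\le2(1+\tau/\delta^2)$ and $\tau\le\delta\le1$,
\begin{equation}\label{powerdet}
\delta_q(V)\le C\delta\,(1+\tau/\delta^2)^{3/2-2/b}\le C\delta^{2/b-1/2}.
\end{equation}

Now let $V$ be the random subspace of Section \ref{transfer}. Part (a) follows from \eqref{lineardet} and Lemma \ref{transferlemma}. Part (b) follows in the same way from \eqref{powerdet} and Jensen's inequality, on taking $b>q$ close enough to $q$.

For part (c), take $b=2$ in the first inequality of \eqref{powerdet}. This gives $\delta_q(V)\le C(\delta_2(V)+\sqrt\tau)$. On the event $\Delta_2\le1/2$, a vector $f=[X\ X']^Tv$ has $\|f\|_2^2\ge\frac p2v^T\Sigma v$, while $f_j^2\le Kv^T\Sigma v$ by \eqref{nik}. So $\tau\le2K/p$ on this event. Since $\tau\le1$ always, $\E\sqrt\tau\le\sqrt{2K/p}+2D_2$. Lemma \ref{transferlemma} completes the proof.

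\subsection{Optimality of the exponents}

If $x$ is uniform on the two coordinate vectors of $\R^2$, then $\Delta_q$ does not depend on $q$, and $D_q\to0$ as $p\to\infty$. This rules out $\alpha>1$.

It remains to rule out $\alpha>2/q-1/2$ for $4/3<q<2$. Fix a large even integer $M$, let $n\to\infty$, and take $p=nM^2/4$. We work in $\R\times\R^n$. With $G$ a standard Gaussian vector in $\R^n$, let
$$x=\begin{cases}(1,\sqrt M\,G)&\text{with probability }M^{-2},\\ (\sqrt n,0)&\text{with probability }1/n,\\ (0,G)&\text{otherwise.}\end{cases}$$
Let $N_1,N_2,N_3$ count the columns of the three types. We use the standard fact that the singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, all lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-ct^2}$ \cite[Section 7.3]{Ve}.

For large $n$ we have $\|\Sigma-I\|=O(1/M)$. With probability $1-o(1)$, we have $N_1=(1+o(1))n/4$, the first type contributes a matrix of norm $O(nM/p)=O(1/M)$ to $XX^T/p$, and the third type contributes the identity on $\R^n$ up to an error $O(1/M)$. The second type contributes $nN_2/p$ to the first diagonal entry, and $\E|nN_2/p-1|\le2/M$. Thus $D_2\le C/M$ for large $n$.

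Let $H$ be the $N_1\times n$ matrix whose rows are the Gaussian vectors used in the columns of the first type. With probability $1-o(1)$, its least singular value is at least $(1/2-o(1))\sqrt n$. So there is $h\in\R^n$ with $Hh=\one$ and $\|h\|_2\le2$. Put
$$v_\pm=(1,\pm M^{-2/q}h),\qquad\lambda=M^{1/2-2/q}<1.$$
By symmetry, the deterministic function $v\mapsto\E\|X^Tv\|_q^q$ takes the same value at $v_+$ and $v_-$. This value is at most $Cp(M^{-2}+n^{q/2-1})\le Cn$ for large $n$. The columns of the second and third types contribute equally to $\|X^Tv_+\|_q^q$ and $\|X^Tv_-\|_q^q$. Therefore
$$\|X^Tv_+\|_q^q-\|X^Tv_-\|_q^q=N_1\big((1+\lambda)^q-(1-\lambda)^q\big)\ge cn\lambda .$$
It follows that $D_q\ge cM^{-(2/q-1/2)}$ for large $n$. Letting $M\to\infty$ finishes the proof of Theorem \ref{thm:spectral}.

\section{Counting non-zero entries and Theorem \ref{thm:zero}}\label{zero}

The constants in Section \ref{mainproof} blow up as $q\to0$, so we need a different argument. We replace the nets by a random family of low-dimensional subspaces. The use of a random set that avoids a given support follows Clarkson and Shor \cite{CS}. The count of vectors outside a random span is the sampling argument of \cite{Ka}.

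\subsection{A random cover of the small supports}

\begin{lemma}\label{detzero}
Let $y_1,\dots,y_N\in\R^n$ and $0<\rho\le1/4$. Let $S$ contain each index independently with probability $\rho$. Suppose that $(y_j)_{j\in S}$ spans $\R^n$ with probability at least $1/8$. Then, with $A_v:=\{j:v^Ty_j\ne0\}$,
$$\E\sup_v\frac{|\sum_{j\in A_v}\eps_j|}{|A_v|+1/\rho}\le C\sqrt\rho .$$
\end{lemma}

\begin{proof}
Fix $w\ge1/\rho$, and let $Z:=\max_{|A_v|\le w}|\sum_{j\in A_v}\eps_j|$. By Lemma \ref{peel}, it is enough to prove that $\E Z\le C\sqrt\rho\,w$.

For a set $R$ of indices, let
$$E_R:=\{v:A_v\cap R=\emptyset\},\qquad T_R:=\{j:y_j\notin\operatorname{span}(y_i:i\in R)\}.$$
Then $E_R$ is a subspace, and $A_v\subset T_R$ for $v\in E_R$. Call $R$ \emph{good} if $\dim E_R\le16\rho w$ and $|T_R|\le33w$. Take $R=S\cup S'$, where $S'$ is an independent copy of $S$. We claim that for every $v$ with $|A_v|\le w$,
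\begin{equation}\label{cover}
\P(R\text{ is good and }v\in E_R)\ge\tfrac1{32}e^{-4\rho w}.
\end{equation}

The event $v\in E_R$ has probability $(1-\rho)^{2|A_v|}\ge e^{-4\rho w}$. Conditionally on it, $R$ has the distribution of $\tilde R:=(S\cup S')\setminus A_v$, with $S,S'$ unconditioned. So we must show that $\tilde R$ is good with probability at least $1/32$.

By Markov's inequality, with probability at least $1/8-1/16$ the set $S$ spans and $|S\cap A_v|\le16\rho w$. Fix such an $S$. The span of the vectors indexed by $S\setminus A_v$ has codimension at most $16\rho w$, so $\dim E_{\tilde R}\le16\rho w$.

Starting from this span, examine the indices $j\notin A_v$ in order, and add $y_j$ if $j\in S'$. Call $j$ \emph{active} if $y_j$ is outside the current span when it is examined. Each active index raises the dimension with conditional probability $\rho$, and the total rise is at most $16\rho w$. So the expected number of active indices is at most $16w$. Every index in $T_{\tilde R}\setminus A_v$ is active. Hence $|T_{\tilde R}|\le33w$ with probability at least $1/2$, which proves \eqref{cover}.

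For a good set $R$, let $Z_R:=\max_{v\in E_R}|\sum_{j\in A_v}\eps_j|$. If the family $\{A_v:v\in E_R\}$ shatters a set $J$, then every singleton in $J$ is a trace, so the functionals $v\mapsto v^Ty_j$, $j\in J$, are linearly independent on $E_R$. Thus the family has VC dimension at most $16\rho w$. By (F5), $\E Z_R\le C\sqrt\rho\,w$. By (F2), $\E\exp(\sqrt\rho\,Z_R)\le\exp(C\rho w)$.

For each choice of the signs, apply \eqref{cover} to a vector $v$ attaining $Z$. This gives
$$\exp(\sqrt\rho\,Z)\le32e^{4\rho w}\,\E_R\big(\one_{\{R\text{ good}\}}\exp(\sqrt\rho\,Z_R)\big).$$
Average over the signs and take logarithms. Since $\rho w\ge1$, Jensen's inequality yields $\sqrt\rho\,\E Z\le C\rho w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}}

If $X$ has rank less than $n$, then $\Delta_0\ge1$. This gives the lower bound. For the upper bound, we may assume $p\ge4m$. Put $\rho=m/p$, and let $y_1,\dots,y_{2p}$ be the columns of $[X\ X']$. The suprema below are taken over Borel families, so they are measurable in the completed probability space.

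Let $U$ be the fraction of $m$-element subsets of these columns that span $\R^n$. Then $\E U\ge1/2$. The variance of a $U$-statistic of order $m$ in $2p$ iid variables is at most $m/(2p)$ times the variance of its kernel \cite{Ho}. So $\P(U<1/4)\le2\rho$.

The random set $S$ of Lemma \ref{detzero} has binomial size with mean $2m$, so $|S|\ge m$ with probability at least $1/2$. Hence the lemma applies whenever $U\ge1/4$. Symmetrizing as in \eqref{swap}, we find that
$$\Gamma:=\sup_v\frac{\big|\,\|X^Tv\|_0-\|X'^Tv\|_0\big|}{\|X^Tv\|_0+\|X'^Tv\|_0+1/\rho}$$
satisfies $\E\Gamma\le C\sqrt\rho$. Here $\|\cdot\|_0$ counts the non-zero coordinates.

For $v\ne0$, a spanning family contains a vector not orthogonal to $v$. By the union bound, $m\,\P(v^Tx\ne0)\ge1/2$, so $\E\|X^Tv\|_0\ge1/(2\rho)$. Write $z=z_0(v)$ and $z'=z_0'(v)$. Then
$$d(z+1,z'+1)=\frac{|z-z'|}{z+z'+2}\le\Gamma,\qquad\E|z'-1|\le\sqrt{2\rho},$$
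where the second bound comes from the variance of a binomial variable. By the triangle inequality for $d$,
$$\min\{|z-1|,1\}\le5\,d(z+1,2)\le5\Gamma+5|z'-1| .$$
Average over $X'$, take the supremum over $v$, and average over $X$. This gives $D_0\le C\sqrt\rho$. \qed

\subsection{Theorem \ref{thm:main} for $q=0$}\label{zeromono}

We may assume that $n\ge2$ and $D_r\le1/16$. Let $l=\lceil16pD_r\rceil\le p$, and let $\sigma$ be uniform among the balanced sign vectors whose first $l$ entries are $+1$. Its mean $\bar\sigma$ equals $-l/(2p-l)$ in every other coordinate. By Jensen's inequality and \eqref{gamma}, $\E[\bar\sigma]_r\le2D_r$.

Suppose that $X$ has rank $n$ but its first $l$ columns do not. Then $V$ contains a non-zero vector which vanishes on the first $l$ coordinates, so $[\bar\sigma]_r\ge l/(2p)$. Also, $X$ has rank less than $n$ with probability at most $D_r$. Therefore
$$\P(X_1,\dots,X_l\text{ do not span }\R^n)\le D_r+\frac{4pD_r}{l}\le\frac12 .$$
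Thus $m\le l$. By Theorem \ref{thm:zero} and Lemma \ref{single}, $D_0\le C\sqrt{D_r+1/p}\le C_r\sqrt{D_r}$. \qed

\section{Sparse matrices and dictionary learning}\label{applications}

\subsection{Proof of Corollary \ref{cor:sparse}}

By Theorem \ref{thm:spectral}(a), we only need a spectral estimate. We use the following result of Cai, Han and Zhang \cite[Corollary 3.3]{CHZ}.

\begin{lemma}\label{chz}
Let $Q$ be the $n\times p$ matrix with entries $\sigma_{ij}\xi_{ij}$. Here the $\sigma_{ij}\ge0$ are fixed, and the $\xi_{ij}$ are independent with mean $0$, variance $1$ and subgaussian norm at most $\kappa$. Put $\sigma_C^2=\max_j\sum_i\sigma_{ij}^2$, $\sigma_R^2=\max_i\sum_j\sigma_{ij}^2$ and $\sigma_*=\max_{i,j}\sigma_{ij}$. Then
$$\E\|QQ^T-\E QQ^T\|\le C_\kappa\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt{\log n}+\sigma_*^2\log n\big).$$
\end{lemma}

Let $\lambda^2=(k+\log2n)/(p\theta)$. We may assume that $\lambda\le1$. Let $\theta_i=\P(\chi_i=1)$, so that $\Sigma=\operatorname{diag}(\theta_i)$. Take $Q=\Sigma^{-1/2}X$ and condition on the indicators $\chi_{ij}$. Then $\sigma_{ij}=\chi_{ij}/\sqrt{\theta_i}$, and the conditional mean of $QQ^T$ is $\operatorname{diag}(N_i/\theta_i)$, where $N_i=\sum_j\chi_{ij}$ is binomial with parameters $p$ and $\theta_i$.

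Bernstein's inequality and the union bound give $\E\max_i|N_i/(p\theta_i)-1|\le C\lambda$. In particular, $\E\sigma_R^2\le Cp$. We also have $\E\sigma_C^2\le k/\theta\le p\lambda^2$ and $\sigma_*^2\log n\le p\lambda^2$. Lemma \ref{chz} and the Cauchy--Schwarz inequality now give $\E\Delta_2\le C_\kappa\lambda$. \qed

\subsection{Proof of Corollary \ref{cor:unique}}

By Theorem \ref{thm:zero}, $\Delta_0<\gamma/3$ with the stated probability. On this event $X$ has rank $n$. Hence $\tilde A$ is invertible, and the rows of $\tilde X$ are $v_1^TX,\dots,v_n^TX$ for some basis $v_1,\dots,v_n$.

Let $\theta_*=\max_i\P(x_i\ne0)$. Every row of $X$ has fewer than $(1+\gamma/3)p\theta_*$ non-zero entries. If some $v_i$ had two non-zero coordinates, then
$$\|X^Tv_i\|_0>(1-\gamma/3)(1+\gamma)p\theta_*\ge(1+\gamma/3)p\theta_*,$$
contrary to the assumption on $\tilde X$. So the $v_i$ are multiples of distinct coordinate vectors. \qed

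\subsection{Concluding remarks}

Theorem \ref{thm:spectral} leaves open the endpoint $\alpha=2/q-1/2$ for $4/3\le q<2$. For $r\ne2$ we have not tried to optimize the exponent in Theorem \ref{thm:main}. It would be interesting to know for which pairs $(q,r)$ the comparison is linear.

\begin{thebibliography}{99}

\bibitem{Ad} R. Adamczak. A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. arXiv:1601.02049, 2016.

\bibitem{ALPT} R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.}, 23:535--561, 2010.

\bibitem{BN} J. B{\l}asiok and J. Nelson. An improved analysis of the ER-SpUD dictionary learning algorithm. arXiv:1602.05719, 2016.

\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 162:73--141, 1989.

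\bibitem{CHZ} T. T. Cai, R. Han and A. R. Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. \emph{Electron. J. Probab.}, 27, 2022. arXiv:2008.12434.

\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421, 1989.

\bibitem{CP} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In \emph{Proceedings of STOC}, 2015.

\bibitem{DK} F. Dai and E. Kosov. Empirical approximation of $L_p$ norms for $p\in(0,2)$. arXiv:2611.05930, 2026.

\bibitem{DK2} F. Dai and E. Kosov. Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$. arXiv:2612.02223, 2026.

\bibitem{DKT} F. Dai, E. Kosov and V. Temlyakov. Some improved bounds in sampling discretization of integral norms. arXiv:2208.09762, 2022.

\bibitem{HSS} J. H\c{a}z{\l}a, A. Samorodnitsky and O. Sberlo. On codes decoding a constant fraction of errors on the BSC. In \emph{Proceedings of STOC}, 2021.

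\bibitem{Ho} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{Ka} D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. \emph{Math. Programming}, 82:41--81, 1998.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Sim} Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$. arXiv:2612.13781, 2026.

\bibitem{LV} K. Luh and V. Vu. Dictionary learning with few samples and matrix concentration. arXiv:1503.08854, 2015.

\bibitem{RR} V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

\bibitem{Ru} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164:60--72, 1999.

\bibitem{SWW} D. A. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. In \emph{Proceedings of COLT}, 2012. arXiv:1206.5882.

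\bibitem{T90} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108:363--369, 1990.

\bibitem{T95} M. Talagrand. Embedding subspaces of $L_p$ in $\ell_p^N$. In \emph{Geometric Aspects of Functional Analysis}, Oper. Theory Adv. Appl. 77. Birkh\"auser, 1995.

\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
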